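# The Cost of Time-Scale Separation: A Product Law for Chains of Singularly Perturbed Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Algorithms built from nested singularly perturbed systems run each layer much more slowly than the one below it. We ask whether momentum, or any other device, can avoid the resulting slowdown. We consider $k$ layers with Lipschitz couplings and equilibrium maps. Each reduced system is either a Euclidean contraction with time constant $\tau_j$, or a nearly gradient field with condition number $\tau_j^2$. First, we show that nested momentum finds the equilibrium with $\tau_1\cdots\tau_k\log(1/\varepsilon)$ evaluations, up to a polylogarithmic factor per layer. Next, we prove that this product is necessary in the worst case, even when the Jacobian of the whole system has condition number at most $36\max_j\tau_j^2$. For linear schemes with prescribed coefficients and any memory, the lower bound holds on affine systems with two states per layer. For smooth systems of large enough dimension, with no bound on second derivatives, it holds for every randomized parallel algorithm, even with derivatives of all orders. In these settings the cost is exponential in the depth, although the conditioning does not depend on it.

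## I. Introduction

Time-scale separation is the practice of running coupled subsystems at very different speeds, so that each one sees the faster ones as settled and the slower ones as frozen [3]. It underlies cascade control, bilevel learning and many distributed optimization protocols. Its appeal is modularity, since stability is checked one layer at a time. Its drawback is speed, since every layer waits for those below it.

Earlier work on this drawback follows three lines. The first estimates how much separation suffices for a given interconnection [3], [4]. The second removes the separation by adding sensitivity terms computed from Jacobians [5]. The third proves optimal rates for specific problems, where products of two or three square roots of condition numbers appear. Examples are consensus optimization [6], saddle-point problems [7] and optimization with coupled constraints [8]. None of these says what is achievable from the layer-by-layer hypotheses alone, at arbitrary depth.

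The question arises directly in ADMM gradient tracking [2], whose analysis requires the estimates to move more slowly than the auxiliary variables. To relieve this restriction, Sebastián, Franceschelli, Gasparri, Montijano and Sagüés [1] add momentum to the fast variables and study the result as a chain with three time scales. Their design suggests a general problem. How much can momentum inside the layers gain, and can enough memory make the separation unnecessary?

**Our main contribution** (Section IV) is a lower bound showing that the time constants of the layers multiply. Under the hypotheses of Section II, relative accuracy $\varepsilon$ requires
$$\tfrac12(\tau_1\cdots\tau_k-1)\,\ln\tfrac1{3\varepsilon}$$
rounds in the worst case. A product would be expected if the whole system were as badly conditioned as that product. In our instances, the couplings are bounded by an absolute constant and the conditioning is independent of $k$. We prove the bound for linear schemes with prescribed coefficients on affine systems with $2k$ states (Theorem 2). We then prove it for all local algorithms on smooth nonlinear systems, with unrestricted dimension and second derivatives (Theorem 3). Section III matches it up to a polylogarithmic factor per layer.

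The upper bound combines known tools: Nesterov's method [10], its analysis under errors [11], and warm-started inner loops [12]. For the lower bound, the closest precedent is the cyclic shift, which is well conditioned but hard for transpose-free solvers [9]. It does not satisfy the layer-by-layer hypotheses. We also use the frequency-domain view of convergence rates (see [16]), hidden coordinates and random rotations [13], [14], and slow logarithmic twists as in [15]. To our knowledge, the construction of Lemma 3 and the resulting lower bounds are new.

## II. Preliminaries

*Notation.* Norms are Euclidean or induced. We write $x_{\le j}=(x_1,\dots,x_j)$, and similarly $x_{<j}$ and $x_{>j}$. For a block matrix $J$, $J_{\le j}$ is its leading $j\times j$ block submatrix and $J_{\le j,>j}$ is the block to its right. We denote by $S_j(J)$ the Schur complement of $J_{\le j-1}$ in $J_{\le j}$, with $S_1(J)=J_{11}$.

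### A. Problem Formulation

The state $x=(x_1,\dots,x_k)$ has $k$ layers $x_j\in\mathbb R^{n_j}$, and layer 1 is the fastest. Given a field $F=(F_1,\dots,F_k)$, the classical scheme is
$$x_j^{t+1}=x_j^t-\gamma_jF_j(x^t),\qquad 1\ge\gamma_1\gg\dots\gg\gamma_k>0. \tag{1}$$
Each layer has a *time constant* $\tau_j>1$. We set
$$\rho_j=\frac{\tau_j-1}{\tau_j+1},\qquad \rho=\frac{\tau_1\cdots\tau_k-1}{\tau_1\cdots\tau_k+1},\qquad \tau_{\max}=\max_j\tau_j .$$

The equilibrium maps $h_j$ and the reduced fields $G_j$ are defined recursively. The map $h_0$ is empty, and
$$G_j(y;x_{>j})=F_j\big(h_{j-1}(y,x_{>j}),\,y,\,x_{>j}\big).$$
Each layer has one of two types. For every $x_{>j}$, the field $G=G_j(\cdot\,;x_{>j})$ satisfies the corresponding condition.

- **Contractive:** the map $y\mapsto y-G(y)$ is $\rho_j$-Lipschitz.
- **Gradient-like:** $G$ is 1-Lipschitz and $\tau_j^{-2}$-strongly monotone, and $\|DG-DG^\top\|\le\tau_j^{-2}/32$ almost everywhere.

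The second type includes the gradient of any 1-smooth, $(1/\kappa)$-strongly convex function, with $\tau_j=\sqrt\kappa$.

In both cases $G$ has a unique zero $y^*$, and we put $h_j(x_{>j})=(h_{j-1}(y^*,x_{>j}),y^*)$. This is the unique solution of the first $j$ equations. In particular, $x^*=h_k$ is the unique zero of $F$.

We call $F$ a *chain with coupling constant* $\Lambda\ge1$ if, in addition, $F$ and all the $h_j$ are $\Lambda$-Lipschitz. These hypotheses are a quantitative Euclidean form of those used in [1], [2]. The goal is to start at $0$ and find $\hat x$ with $\|\hat x-x^*\|\le\varepsilon\|x^*\|$.

### B. Well-Conditioned Chains

Our lower bounds hold on a smaller class. Call a block matrix $J$ *admissible* if, for all $j$,
$$\|J\|\le6,\qquad \|J_{\le j}^{-1}J_{\le j,>j}\|\le6,\qquad \|J_{\le j}^{-1}\|\le6\tau_{\max}^2, \tag{2}$$
and if $S=S_j(J)$ satisfies
$$\begin{aligned}&\|I-S\|\le\rho_j &&\text{(contractive layer)},\\ &\|S\|\le1,\quad \tfrac12(S+S^*)\succeq\tau_j^{-2}I,\quad \|S-S^*\|\le\tau_j^{-2}/32 &&\text{(gradient-like layer)}.\end{aligned} \tag{3}$$
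A *well-conditioned chain* is a $C^\infty$ field whose Jacobian is admissible at every point.

**Lemma 1.** *A well-conditioned chain is a chain with coupling constant 6, and $F^{-1}$ is $6\tau_{\max}^2$-Lipschitz.*

*Proof.* Hadamard's theorem [18] states that a $C^1$ map of $\mathbb R^n$ whose Jacobian has everywhere an inverse of norm at most $K$ is a diffeomorphism. Its inverse is then $K$-Lipschitz. Apply this to $x_{\le j}\mapsto F_{\le j}(x)$. It follows that $h_j$ exists and is smooth. Implicit differentiation gives $Dh_j=-J_{\le j}^{-1}J_{\le j,>j}$ and $D_yG_j=S_j(J)$, where $J=DF$. Integrating (2) and (3) along segments completes the proof. ∎

### C. Classes of Algorithms

In the lower bounds, all layers have the same dimension.

A *linear scheme* keeps a list of vectors, initially $\{0\}$. At each of finitely many steps it appends $F_i(x)$, for some layer $i$ and some point $x$ whose blocks are linear combinations of the list. Its output is also such a point. The scheme is *prescribed* if the indices and coefficients are fixed in advance, and *adaptive* if they may depend on the observations. Prescribed schemes include (1), momentum of any order, time-varying gains and nested loops. Adaptive schemes include Anderson acceleration and GMRES.

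A *local algorithm* is any measurable, possibly randomized, rule that queries at most $q$ arbitrary points per round. It receives $F$ and all its derivatives at these points. Its memory and computation are unrestricted. This covers Newton steps and sensitivity corrections computed from Jacobians.

## III. Nested Momentum

Algorithm 1 applies momentum to the gradient-like layers and plain iteration to the others. It stores one auxiliary vector per layer.

> **Algorithm 1:** $\mathsf{Solve}_j$, which updates $x_{\le j}$ in place ($\mathsf{Solve}_0$ does nothing)
>
> **Parameters:** $N_j=\lceil4\tau_j\ln(16\Lambda\tau_j)\rceil$ and $M_j=\lceil3\log_2(24\Lambda\tau_j)\rceil$. The momentum is $\beta_j=\rho_j$ for a gradient-like layer and $\beta_j=0$ for a contractive layer.
>
> 1. Set $u\leftarrow x_j$ and call $\mathsf{Solve}_{j-1}$ $M_j$ times.
> 2. Repeat $N_j$ times:
>    - $u'\leftarrow x_j-F_j(x)$
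>    - $x_j\leftarrow u'+\beta_j(u'-u)$ and $u\leftarrow u'$
>    - call $\mathsf{Solve}_{j-1}$ $M_j$ times.

Lemma 2 shows that a single layer tolerates small evaluation errors. Theorem 1 then shows that the inner calls keep the errors that small.

**Lemma 2.** *Let $G$ be the reduced field of layer $j$, with zero $y^*$. Consider*
$$u^0=y^0,\qquad u^{t+1}=y^t-g^t,\qquad y^{t+1}=u^{t+1}+\beta_j(u^{t+1}-u^t).$$
*Let $\|y^0-y^*\|\le R$ and $R_t=Re^{-t/(4\tau_j)}$. If $\|g^i-G(y^i)\|\le R_i/(64\tau_j)$ for all $i<t$, then $\|y^t-y^*\|\le2\tau_jR_t$.*

*Proof.* Take $y^*=0$ and $\theta=1/\tau_j$. For a contractive layer we have $\rho_j\le1-\theta$. Hence $\|y^i\|\le R_i$ implies $\|y^{i+1}\|\le(1-\theta+\theta/64)R_i\le R_{i+1}$.

For a gradient-like layer, define $\phi(y)=\int_0^1\langle G(ay),y\rangle\,da$. Then $\theta^2\|y\|^2\le2\phi(y)\le\|y\|^2$. By Stokes' theorem, applied after mollification, the circulation of $G$ around the triangle $0,y,y'$ is at most $\theta^2\|y\|\|y'-y\|/64$ in absolute value. Therefore, for any $g$ and $y'$,
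$$\tfrac{\theta^2}2\|y'-y\|^2-\Delta\|y'-y\|\le\phi(y')-\phi(y)-\langle g,y'-y\rangle\le\tfrac12\|y'-y\|^2+\Delta\|y'-y\|, \tag{4}$$
where $\Delta=\|g-G(y)\|+\theta^2\|y\|/64$.

Define $z^i$ by $(1+\theta)y^i=u^i+\theta z^i$, and let $\Psi_i=\phi(u^i)+\frac{\theta^2}2\|z^i\|^2$. We prove by induction that $\Psi_i\le R_i^2$. This holds for $i=0$.

Assume it for some $i<t$, drop the index, and put $s=\sqrt2R_i$. Then
$$\|u\|,\ \|z\|,\ \|y\|\le s/\theta,\qquad \|u-y\|\le2s,\qquad \Delta\le\theta s/32 .$$
The upper inequality in (4) gives
$$0\le\phi(u^+)\le\phi(y)-\tfrac12\|g\|^2+\Delta\|g\|. \tag{5}$$
The lower one gives $\phi(y)\le s^2/2+2s(\|g\|+\Delta)$. Together they yield $\|g\|^2\le\frac98s^2+\frac{65}{16}s\|g\|$, so $\|g\|\le5s$.

The recursion implies
$$\theta z^+=y-(1-\theta)u-g,\qquad y-(1-\theta)u=\theta\big((1-\theta)z+\theta y\big).$$
By convexity of the squared norm,
$$\tfrac{\theta^2}2\|z^+\|^2\le\tfrac{\theta^2}2\big((1-\theta)\|z\|^2+\theta\|y\|^2\big)+(1-\theta)\langle g,u-y\rangle-\theta\langle g,y\rangle+\tfrac12\|g\|^2 .$$
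Add (5), and use the lower inequality in (4) at $y'=u$ and $y'=0$, with weights $1-\theta$ and $\theta$. We obtain
$$\Psi_{i+1}\le(1-\theta)\Psi_i+\Delta\big(\|u-y\|+\|g\|+\theta\|y\|\big)\le(1-\theta)R_i^2+8s\Delta\le(1-\tfrac\theta2)R_i^2\le R_{i+1}^2 .$$
Finally, $\Psi_t\le R_t^2$ gives $\|y^t\|\le\sqrt2\,\tau_jR_t$. ∎

**Theorem 1.** *On every chain with coupling constant $\Lambda$, one call of $\mathsf{Solve}_k$ reduces $\|x-x^*\|$ by at least one half. Relative accuracy $\varepsilon\in(0,1)$ is reached with at most*
$$\lceil\log_2(1/\varepsilon)\rceil\prod_{i=j}^kC\,\tau_i\ln^2(2\Lambda\tau_i)$$
*evaluations of $F_j$, for each $j$. Here $C$ is an absolute constant.*

*Proof.* We show by induction on $j$ that $\mathsf{Solve}_j$ halves $R=\|x_{\le j}-h_j(x_{>j})\|$. Write $H(y)=h_{j-1}(y,x_{>j})$. Let $y^0,\dots,y^{N_j}$ be the successive values of $x_j$. Let $e_t$ be the value of $\|x_{<j}-H(y^t)\|$ after the inner calls made at $y^t$, with $e_t=0$ if $j=1$. We claim that
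$$e_t\le2^{-M_j}\,6\Lambda\tau_jR\le\frac{R}{2048\,\Lambda^2\tau_j^2}. \tag{6}$$

Before the first inner calls, the inner error is at most $(1+\Lambda)R$. Thus (6) holds for $t=0$.

Suppose that (6) holds up to some $t<N_j$. Since $R_{N_j}\ge R/(32\Lambda\tau_j)$, the evaluation errors so far are at most $\Lambda e_i\le R_{N_j}/(64\tau_j)$. Lemma 2 then places $y^t$ and $y^{t+1}$ within $2\tau_jR$ of $y^*$. Before the next inner calls, the inner error is therefore at most $e_t+4\Lambda\tau_jR\le6\Lambda\tau_jR$. This proves (6) for $t+1$.

By Lemma 2, the final error is at most
$$e_{N_j}+(1+\Lambda)\,2\tau_jR_{N_j}\le R/2048+R/4\le R/2 .$$
Each call of $\mathsf{Solve}_j$ evaluates $F_j$ exactly $N_j$ times and calls $\mathsf{Solve}_{j-1}$ exactly $(N_j+1)M_j$ times. This gives the count. ∎

## IV. Necessity of the Product Law

We first build a family of $k\times k$ matrices indexed by a point $w$ of the unit circle. Each layer moves a zero of the determinant closer to the circle, by means of an all-pass factor that has modulus one on the circle. Lemma 3 shows that the matrices stay well conditioned, and Theorem 2 deduces the bound for linear schemes. Lemma 4 converts the family into a nonlinear chain that reveals its coordinates one group per round. This gives Theorem 3.

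Let $\mathcal D$ be the algebra of functions that are continuous on the closed unit disc, analytic inside it, and have real Taylor coefficients. Define
$$\xi_0(w)=w,\qquad \xi_j=\frac{\xi_{j-1}-\rho_j}{1-\rho_j\xi_{j-1}} .$$
Composing these Möbius maps gives
$$\xi_j(w)=\frac{w-r_j}{1-r_jw},\qquad \frac{1+r_j}{1-r_j}=\tau_1\cdots\tau_j . \tag{7}$$
Thus $r_k=\rho$, and $|\xi_j|=1$ on the circle. For $j\ge2$, let $v_j\in\mathcal D$ be the square root, positive at $0$, of
$$\xi_{j-1}-\xi_j=\frac{(r_j-r_{j-1})(1-w^2)}{(1-r_{j-1}w)(1-r_jw)} .$$
Define the row factors $o_j\in\mathcal D$ by
$$o_j=1-\rho_j\xi_{j-1}\quad\text{(contractive)},\qquad o_j=\Big(\frac{1-\rho_j\xi_{j-1}}{1+\rho_j}\Big)^2\quad\text{(gradient-like)} .$$
With $v=(v_2,\dots,v_k)^\top$, set
$$M=\begin{pmatrix}\xi_1&v^\top\\ v&I\end{pmatrix},\qquad A=\operatorname{diag}(o_1/w,\,o_2,\dots,o_k)\,M, \tag{8}$$
$$c=\frac{o_1}{1-\rho w}\begin{pmatrix}1\\0\end{pmatrix},\qquad x^\circ=\frac{w}{w-\rho}\begin{pmatrix}1\\-v\end{pmatrix}. \tag{9}$$
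As in the interconnection of [1], the slower layers interact only through the fastest one.

**Lemma 3.** *For $|w|=1$ and all $j$,*
$$\|A\|\le5.6,\qquad\|A_{\le j}^{-1}A_{\le j,>j}\|\le2.1,\qquad\|A_{\le j}^{-1}\|\le5.2\,\tau_{\max}^2 .$$
*A contractive layer has $|1-S_j(A)|=\rho_j$, and a gradient-like layer has $S_j(A)\in[\tau_j^{-2},1]$. Moreover, $Ax^\circ=c$, and for every $T\ge0$ the part of $x^\circ_1$ in powers $w^i$ with $i\le-T$ has $L^2$ norm at least $0.49\,\rho^T\|x^\circ\|_{L^2}$.*

*Proof.* Write $w=e^{\mathrm i\omega}$. By (7),
$$\|v\|^2=\sum_{j\ge2}|\xi_{j-1}-\xi_j|\le\int_0^1\Big|\partial_r\frac{w-r}{1-rw}\Big|\,dr=\int_0^1\frac{2|\sin\omega|\,dr}{1-2r\cos\omega+r^2}\le\pi . \tag{10}$$
This estimate makes all the constants independent of $k$. We also have $\tau_j^{-2}\le|o_j|\le2$. Hence $\|A\|\le2(1+\sqrt\pi)<5.6$.

Let $a=(1,-v_2,\dots,-v_j)^\top$. Since $\xi_1-v_2^2-\dots-v_j^2=\xi_j$,
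$$M_{\le j}\,a=(\xi_j,0,\dots,0)^\top,\qquad\det M_{\le j}=\xi_j,\qquad M_{\le j}^{-1}=\operatorname{diag}(0,I)+\xi_j^{-1}aa^\top .$$
It follows that $\|A_{\le j}^{-1}\|\le(2+\pi)\tau_{\max}^2$. It also follows that $A_{\le j}^{-1}A_{\le j,>j}=\xi_j^{-1}a\,v_{>j}^\top$, whose norm is at most $(\|a\|^2+\|v_{>j}\|^2)/2\le(1+\pi)/2$.

Each Schur complement is a ratio of consecutive leading determinants, so $S_j(A)=o_j\xi_j/\xi_{j-1}$. For the two types of layer this equals
$$1-\frac{\rho_j}{\xi_{j-1}}\qquad\text{and}\qquad\frac{|1-\rho_j\xi_{j-1}|^2}{(1+\rho_j)^2},$$
respectively. These have the stated properties.

The formula for $M_{\le k}a$ gives $Ax^\circ=c$. Finally, $x_1^\circ=\sum_{i\ge0}\rho^iw^{-i}$, so the indicated part has squared norm $\rho^{2T}/(1-\rho^2)$. By (10), $\|x^\circ\|_{L^2}^2\le(1+\pi)/(1-\rho^2)$. The last claim follows from $(1+\pi)^{-1/2}>0.49$. ∎

**Theorem 2.** *Fix the types and time constants, and a layer $j$. Let $\rho_{[j]}=(\tau_j\cdots\tau_k-1)/(\tau_j\cdots\tau_k+1)$. Consider a prescribed linear scheme that evaluates $F_j$ at most $T$ times, and the other layers any number of times. There is an affine well-conditioned chain on $(\mathbb R^2)^k$, whose gradient-like layers are exact gradients, on which*
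$$\|\hat x-x^*\|\ge\tfrac13\,\rho_{[j]}^{\,T}\,\|x^*\|>0 .$$
*If the layers may be copies of $\ell^2$, a single affine chain satisfying (2) and (3) gives this bound for all $T$ and all adaptive linear schemes.*

*Proof.* Suppose first that $j=1$. For $|w|=1$, let $F(x)=A(w)x-c(w)$ on $\mathbb C^k\cong(\mathbb R^2)^k$. By Lemma 3 this is a well-conditioned chain with zero $x^\circ(w)\ne0$. Its gradient-like layers have real scalar Schur complements, so they are exact gradients.

Run the scheme for all $w$ at once, so that each vector in its list is a function of $w$. The list contains only zero until $F_1$ is first evaluated, and that evaluation returns $-c_1\in\mathcal D$. The first row of $A$ has entries in $w^{-1}\mathcal D$, and the other rows have entries in $\mathcal D$. Hence the blocks of the output lie in $w^{1-T}\mathcal D$. By Lemma 3,
$$\|\hat x-x^\circ\|_{L^2}\ge0.49\,\rho^T\|x^\circ\|_{L^2}. \tag{11}$$
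The same inequality must then hold pointwise for some $w$.

For adaptive schemes, let each layer be the space of $L^2$ functions with real Fourier coefficients, and let $A$ act by multiplication. The restriction on the powers of $w$ holds however the coefficients are chosen, so (11) applies directly.

For $j>1$, apply the construction to layers $j,\dots,k$ and put $F_i(x)=x_i$ for $i<j$. The argument is unchanged. ∎

Affine chains cannot give this bound for local algorithms, because one Jacobian determines them. The next lemma provides a chain whose Jacobian reveals only the next group of coordinates. We write $\langle x\rangle=\sqrt{1+\|x\|^2}$. An orthogonal map of $\mathbb R^n$ acts on $(\mathbb R^n)^k$ layer by layer.

**Lemma 4.** *Fix the types, the time constants and $T\ge1$. There are $\eta>0$, an integer $\ell>T$, and finite-dimensional Euclidean spaces $\{0\}=E_{-1}\subset E_0\subset\dots\subset E_\ell$ with the following property.*

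*Embed $E_\ell$ in $\mathbb R^n$, for any $n\ge\dim E_\ell$. Let $\Pi_t$ be the projector onto $E_t^k$, and let $\Pi_{\ge t}=\Pi_\ell-\Pi_{t-1}$. Call a point $x$ $t$-blind if $\|\Pi_{\ge t}x\|<\eta\langle x\rangle$. Then there is a well-conditioned chain $F$ on $(\mathbb R^n)^k$ such that:*

1. *For $0\le t<T$, $F$ agrees on the $t$-blind points with a smooth field $F^{(t)}$ that commutes with every orthogonal map fixing $E_t$ pointwise.*
2. *Every $T$-blind point satisfies $\|x-x^*\|\ge\frac13\rho^T\|x^*\|>0$.*

*Proof.* **Step 1: a margin and a polynomial approximation.** Construct $A,c,x^\circ$ with time constants $\tau_j'\in(1,\tau_j)$. Multiply the gradient-like rows of $A$ and $c$ by $\tau_j'/\tau_j$. The corresponding Schur complements then lie in $[1/(\tau_j'\tau_j),\,\tau_j'/\tau_j]$.

Take $\tau'$ close to $\tau$. By Lemma 3, every inequality in (2) and (3) holds with a positive margin, uniformly on the circle. The last estimate of Lemma 3 holds with $0.45\rho^T$ in place of $0.49\rho^T$, where $\rho$ still refers to the original time constants.

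For an orthogonal matrix $U$, define $A(U)$ by diagonalizing $U$. After the same unitary change of basis in every layer, $A(U)$ is a direct sum of matrices $A(w)$ with $|w|=1$. It therefore has the same margin. Near these matrices, inverses and Schur complements are Lipschitz in operator norm, with constants independent of the dimension. Hence there is $\epsilon_0>0$ such that
$$\text{every matrix within distance }\epsilon_0\text{ of some }A(U)\text{ is admissible.} \tag{12}$$

Let $\nu>0$ be small. Real polynomials are uniformly dense in $\mathcal D$. We can thus choose $m\ge1$, a real Laurent polynomial $\tilde A=\sum_{i=-1}^mA_iw^i$, a real polynomial $\tilde c$ of degree at most $m$, and $\ell>T$, such that
$$\sup_{|w|=1}\|\tilde A-A\|\le\epsilon_0/2,\qquad\|\tilde x-x^\circ\|_{L^2}\le\nu,\qquad\|\tilde A\tilde x-\tilde c\|_{L^2}\le\nu. \tag{13}$$
Here $\tilde x$ is the truncation of $x^\circ$ to the powers $|i|\le\ell-1$. We write $\tilde A(U)=\sum_iA_i\otimes U^i$.

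**Step 2: a growing cycle.** Identify $w^i$ with an orthonormal vector $e_i$. For $0\le t\le\ell$, let
$$E_t=\operatorname{span}\{e_i:-t\le i\le m(t+1)\}.$$
Then $\tilde c\in E_0^k$ and $\tilde x\in E_{\ell-1}^k$. Let $U_t$ be the identity on $E_t^\perp$, and let
$$U_te_i=e_{i+1}\qquad\text{for }-t\le i<m(t+1). \tag{14}$$
Complete the definition by $U_te_{m(t+1)}=\pm e_{-t}$, with the sign chosen so that $\det U_t=1$.

The rotation $U_t^{-1}U_{t+1}$ fixes $E_{t+1}^\perp$ and the vectors $e_i$ listed in (14). It therefore equals $e^{K_t}$ for a skew-symmetric $K_t$ that vanishes on them. For $0\le t<\ell$ and $\theta\in[0,1]$, put
$$B_t(\theta)=\tilde A(U_te^{\theta K_t})-\tilde A(U_t).$$
Whenever an orthogonal $U$ satisfies (14), $\tilde A(U)$ acts on $E_{t-1}^k$ as multiplication by $\tilde A$. Thus $B_t(\theta)$ vanishes on $E_{t-1}^k$. It also vanishes on $(E_{t+1}^\perp)^k$. Consequently,
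$$\|B_t'(\theta)x\|\le C_0\|\Pi_{\ge t}x\|, \tag{15}$$
where $C_0$ depends on the choices in Step 1 but not on $n$.

**Step 3: the field.** Let $\delta,\eta>0$. Take a smooth function $\sigma$ that vanishes on $[0,\eta]$ and satisfies $0\le\sigma'\le1$ and $\sigma(u)\ge u-2\eta$. Define
$$p_t(x)=\sum_{s=t}^\ell\sigma\Big(\frac{\|(\Pi_s-\Pi_{s-1})x\|}{\langle x\rangle}\Big),\qquad \alpha_t=2\eta(\ell+1)e^{2t/\delta}.$$
The functions $p_0\ge p_1\ge\cdots$ are smooth. Since the Jacobian of $x/\langle x\rangle$ has norm at most $1/\langle x\rangle$,
$$\|\Pi_{\ge t}x\|\le\langle x\rangle\,(p_t+\alpha_0),\qquad\|\nabla p_t\|\le(\ell+1)/\langle x\rangle. \tag{16}$$
Choose smooth functions $\psi_t$ equal to $0$ below $\alpha_t$ and to $1$ above $\alpha_{t+1}$, with $0\le u\psi_t'(u)\le\delta$. This is possible because $\ln(\alpha_{t+1}/\alpha_t)=2/\delta$. Set $\theta_t(x)=\psi_t(p_t(x))$ and
$$F(x)=\Big[\tilde A(U_0)+\sum_{t=0}^{\ell-1}B_t(\theta_t(x))\Big]x-\tilde c. \tag{17}$$

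If $\theta_t(x)>0$, then $p_s\ge p_t>\alpha_t\ge\alpha_{s+1}$ for every $s<t$, so $\theta_s(x)=1$. The bracket in (17) therefore telescopes to $\tilde A(U)$ for some orthogonal $U$. The Jacobian of $F$ is this matrix plus
$$\sum_t\psi_t'(p_t)\,B_t'(\theta_t)x\,\nabla p_t^\top .$$
A nonzero term has $p_t\ge\alpha_0$. By (15) and (16), its norm is at most $2C_0\delta(\ell+1)$. Fix $\delta$ so that the sum has norm at most $\epsilon_0/2$. By (12) and (13), $F$ is then a well-conditioned chain for every $\eta$ and $n$.

**Step 4: property 1.** Form $F^{(t)}$ by deleting all summands of index at least $t$, both in (17) and in the definitions of the $p_s$. The deleted summands vanish at $t$-blind points. What remains involves only $\tilde c$, $\langle x\rangle$, projectors onto subspaces of $E_t$, and orthogonal maps equal to the identity on $E_t^\perp$. This proves property 1.

**Step 5: property 2.** We have $\tilde A(U_\ell)\tilde x=\tilde A\tilde x$. Hence
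$$F(\tilde x)=\tilde A\tilde x-\tilde c+\sum_t\big(B_t(\theta_t(\tilde x))-B_t(1)\big)\tilde x .$$
A nonzero summand has $p_t<\alpha_\ell$, so its norm is at most $2C_0\alpha_\ell\langle\tilde x\rangle$. This tends to zero with $\eta$. For small $\eta$ we get $\|F(\tilde x)\|\le2\nu$, and Lemma 1 gives $\|x^*-\tilde x\|\le12\tau_{\max}^2\nu$.

Recall that $\|x^\circ\|_{L^2}\ge1$. If $\nu$ was chosen small enough in Step 1, then
$$\|x^*\|\ge\tfrac12,\qquad\|\Pi_{\ge T}x^*\|\ge0.4\rho^T\|x^*\|.$$
For a $T$-blind point $x$,
$$\|x-x^*\|\ge\|\Pi_{\ge T}x^*\|-\eta\langle x\rangle\ge0.4\rho^T\|x^*\|-\eta\big(1+\|x^*\|+\|x-x^*\|\big).$$
Decreasing $\eta$ once more gives property 2. ∎

**Theorem 3.** *Fix $k$, the types and time constants, and integers $T,q\ge1$. For every sufficiently large $n$, there is a distribution over well-conditioned chains on $(\mathbb R^n)^k$ with the following property. Every local algorithm that uses $T$ rounds of $q$ queries returns, with probability at least $0.99$, a point satisfying*
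$$\|\hat x-x^*\|\ge\frac13\left(\frac{\tau_1\cdots\tau_k-1}{\tau_1\cdots\tau_k+1}\right)^{T}\|x^*\|>0 .$$
*In particular, a dimension-independent guarantee of relative accuracy $\varepsilon<1/3$ requires $T\ge\frac12(\tau_1\cdots\tau_k-1)\ln\frac1{3\varepsilon}$.*

*Proof.* Take $F$ from Lemma 4 and a uniformly random orthogonal map $Q$ of $\mathbb R^n$. The field $F_Q(x)=QF(Q^\top x)$ is a well-conditioned chain with zero $Qx^*$.

Consider an auxiliary run in which round $t=0,\dots,T-1$ is answered using $QF^{(t)}(Q^\top\cdot)$. By property 1, this field depends on $Q$ only through its restriction to $E_t$. Regard the output as a query in round $T$. A query $x$ in round $t$ then depends only on the algorithm's random seed and on the restriction of $Q$ to $E_{t-1}$.

Condition on these data, and let $D=\dim E_\ell$. For each basis vector $e_i\in E_\ell\setminus E_{t-1}$, the vector $Qe_i$ is uniform on the unit sphere of a subspace of dimension at least $n-D$. Hence
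$$\mathbb E\,\|\Pi_{\ge t}Q^\top x\|^2\le\frac{D}{n-D}\|x\|^2 .$$
By Markov's inequality and a union bound, $Q^\top x$ is $t$-blind for every query $x$ of every round $t\le T$, except with probability at most
$$\frac{(qT+1)D}{\eta^2(n-D)} .$$
This is below $0.01$ for large $n$.

The $t$-blind points form an open set. On the event above, the auxiliary answers therefore agree with those of $F_Q$, including all derivatives, and the two runs coincide. Property 2 gives the error bound. The last statement follows from $\ln(1/\rho)\le2/(\tau_1\cdots\tau_k-1)$. ∎

Theorems 1 to 3 identify the worst-case effect of momentum, up to the polylogarithmic factor per layer. On a gradient-like layer with condition number $\kappa$, it lowers the layer's factor to $\sqrt\kappa$. On a layer known only to be contractive, it cannot lower the factor. In both cases the factors still multiply. For linear schemes, Theorem 2 also forces the hierarchy of workloads, since layer $j$ needs on the order of $\tau_j\cdots\tau_k$ evaluations per digit.

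The chains of Theorem 3 have very large dimension and second derivatives, and their gradient-like layers need not be exact gradients. The theorem is therefore compatible with guarantees for Newton or sensitivity-based methods [5] that use more regularity. Affine well-conditioned chains, for instance, can be solved with $O(\tau_{\max}^2\log(1/\varepsilon))$ products with the Jacobian and its transpose, by Chebyshev iteration on the normal equations. The bounds also concern the whole class of chains. A particular interconnection, such as that of [1], may be faster because of additional structure.

## V. Illustrative Example

We consider two settings. In the first, each of the $k$ reduced systems halves its error at every step, so $\tau_j=3$. The Jacobian of a well-conditioned chain then has condition number at most $324$, whatever the depth. Nevertheless, Theorem 3 requires $\frac12(3^k-1)\ln\frac1{3\varepsilon}$ rounds. Together with Theorem 1, this shows that the dimension-independent cost of any fixed accuracy $\varepsilon\le1/10$ is $e^{\Theta(k)}$ as $k$ grows.

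The second setting is the consensus optimization problem of [1]. Let $f$ be the sum of the local costs, each evaluated at its own node's variable. Assume that each cost is 1-smooth and $(1/\kappa)$-strongly convex. Let $B$ be a scaled incidence operator of a connected undirected graph, with the nonzero eigenvalues of $B^\top B$ in $[1/\chi,1]$. Take three layers $x$, $y\in\operatorname{range}B$ and $z$, with
$$F_1=\tfrac12\big(\nabla f(x)+x-z+B^\top y\big),\qquad F_2=-Bx,\qquad F_3=z-x .$$
At the equilibrium, every node holds the minimizer. The reduced fields are the gradients of three functions: a regularized cost, its negative dual function, and the Moreau envelope of $f$ restricted to consensus. Their time constants are $\sqrt2$, $\sqrt{2\chi}$ and $\sqrt{\kappa+1}$, and one may take $\Lambda=3\sqrt\chi$.

Algorithm 1 thus puts momentum on both the edge variables $y$ and the slow variables $z$. It needs $\sqrt{\kappa\chi}\log(1/\varepsilon)$ communication rounds, up to polylogarithmic factors in $\kappa$ and $\chi$. This recovers, up to those factors, the known optimal order [6], [17] as an instance of the product law.

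## VI. Conclusions

We have determined the dimension-independent worst-case cost of chains of contractive and gradient-like layers, up to a polylogarithmic factor per layer. It is the product of the layer time constants. Nested momentum attains it, and additional memory, parallel queries, randomization and derivatives do not improve it, even when the whole system is well conditioned. A guarantee that avoids the product must therefore use more than the layer-by-layer hypotheses. It remains open whether the logarithms in Theorem 1 are necessary, and how the cost for general algorithms depends on the dimension and on a bound for the second derivatives.
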